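# Alternating Gradient Descent-Ascent with Positive Step Sizes: From the Exact $\kappa^{5/4}$ Complexity to Near-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating gradient descent-ascent (Alt-GDA) is a standard method for minimax learning, and it stores nothing beyond the current iterate. On smooth strongly convex–strongly concave problems with condition number $\kappa$, its local complexity is $O(\kappa\log(1/\epsilon))$. The best global bound is $O(\kappa^{3/2}\log(1/\epsilon))$, which was conjectured to be tight. We disprove this conjecture and show that the global complexity with the best constant step sizes is $\Theta(\kappa^{5/4}\log(1/\epsilon))$. Our upper and lower bounds also match when the two players and their coupling have separate condition numbers. The upper bounds compare the trajectory with its own *time shifts*. The lower bound comes from a smooth function on which both players cycle around a regular polygon. Finally, we let each player take $O(\log\kappa)$ geometrically shrinking steps per turn. This *tapered* method is deterministic, uses only positive step sizes and no auxiliary vector, and needs $O(\kappa\log\kappa\log(1/\epsilon))$ gradient evaluations, within a factor $\log\kappa$ of the optimum.

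## 1 Introduction

Minimax problems $\min_x\max_y f(x,y)$ underlie generative adversarial networks (Goodfellow et al., 2014) and adversarial training (Madry et al., 2018). The simplest solver is gradient descent-ascent (GDA), with the players moving either simultaneously (Sim-GDA) or in turns (Alt-GDA). The basic test class consists of $L$-smooth functions that are $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Write $\kappa=L/\mu$, and omit the factor $\log(1/\epsilon)$ for now. Sim-GDA needs $\Theta(\kappa^2)$ iterations on this class, whereas extragradient attains the optimal $\Theta(\kappa)$ by keeping a second copy of the variables (Tseng, 1995; Ibrahim et al., 2020).

Zhang et al. (2022) proved that Alt-GDA also attains $O(\kappa)$ near the solution. Lee et al. (2024) proved the global bound $O(\kappa^{3/2})$ and conjectured that it is tight for non-quadratic functions. To our knowledge, neither that bound nor the lower bound $\Omega(\kappa)$ has been improved. It has thus remained open *how much taking turns accelerates gradient descent-ascent in the worst case.*

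**The exact complexity of Alt-GDA.** We show that the answer is $\Theta(\kappa^{5/4})$. More precisely, let $\kappa_x$ and $\kappa_y$ be the condition numbers of the players and $\kappa_{xy}$ that of their coupling. We prove matching bounds of order
$$\Gamma=\kappa_x+\kappa_y+\kappa_{xy}\min\{\kappa_x,\kappa_y,\kappa_{xy}\}^{1/4}.$$
The natural energy of Alt-GDA can increase only through the curvature that a player crosses during a move. We show that this curvature also dissipates energy, unless the trajectory bends away from it. The lower bound places curvature exactly at such bends.

**Tapered Alt-GDA.** In the hard instance, the moving player never evaluates a gradient where the curvature lies. We therefore split each turn into steps of relative lengths $1/2,1/4,1/8,\dots$. This recovers the complexity of extragradient up to one logarithmic factor.

| Method | Gradient evaluations, without $\log(1/\epsilon)$ | Single $\kappa$ |
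|---|---|---|
| Sim-GDA (Lee et al., 2024) | $\Theta(\kappa_x+\kappa_y+\kappa_{xy}^2)$ | $\Theta(\kappa^2)$ |
| Alt-GDA (Lee et al., 2024) | $O(\kappa_x+\kappa_y+\kappa_{xy}(\sqrt{\kappa_x}+\sqrt{\kappa_y}))$ | $O(\kappa^{3/2})$ |
| **Alt-GDA (Theorems 2, 3)** | $\Theta(\Gamma)$ | $\Theta(\kappa^{5/4})$ |
| **Tapered Alt-GDA (Theorem 4)** | $O((\kappa_x+\kappa_y+\kappa_{xy})\log(\kappa_x+\kappa_y))$ | $O(\kappa\log\kappa)$ |

## 2 Related Work

This section covers alternating updates and faster variants of GDA. Appendix A credits the techniques on which our proofs build.

### 2.1 Alternating Updates in Minimax Optimization

On bilinear games, Sim-GDA diverges while Alt-GDA with small steps stays bounded (Gidel et al., 2019), because it conserves a perturbed energy (Bailey et al., 2020). Under strong convexity–concavity, Zhang et al. (2022) obtained their local rate by spectral analysis, and used integral quadratic constraints to extend it to bilinearly coupled objectives. Lee et al. (2024) treated general coupling with a Lyapunov function. Their work is the closest to ours, and we adopt its parametrization.

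### 2.2 Faster Variants of GDA

Extragradient (Korpelevich, 1976) and optimistic gradient methods attain $O(\kappa)$ (Tseng, 1995; Mokhtari et al., 2020), as does the extrapolated alternating method of Lee et al. (2024). All of them carry auxiliary vectors. Anchoring instead stabilizes GDA by pulling it toward a reference point (Ryu et al., 2019; Cai and Zheng, 2026). Shugart and Altschuler (2025) change only the step sizes. Their schedule for non-quadratic objectives attains $O(\kappa)$ in expectation, using randomization and negative steps. Our tapered schedule uses neither.

## 3 Notation and Assumptions

This section fixes the problem class and the measure of complexity.

**Notation.** The function $f$ is continuously differentiable on a product of two Euclidean spaces, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1 (Strong convexity–concavity).** Each $f(\cdot,y)$ is $\mu_x$-strongly convex and each $f(x,\cdot)$ is $\mu_y$-strongly concave, where $\mu_x,\mu_y>0$.

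**Assumption 2 (Smoothness).** The map $\nabla_xf$ is $L_x$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$. The map $\nabla_yf$ is $L_y$-Lipschitz in $y$ and $L_{xy}$-Lipschitz in $x$.

Such a function has a unique saddle point $(x_*,y_*)$. We define
$$\kappa_x=\frac{L_x}{\mu_x},\qquad \kappa_y=\frac{L_y}{\mu_y},\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},$$
together with $\ell=\max\{\kappa_x,\kappa_y\}$ and $\kappa_{\min}=\min\{\kappa_x,\kappa_y,\kappa_{xy}\}$. The error at iteration $t$ is
$$\mathcal E_t=\mu_x\|x_t-x_*\|^2+\mu_y\|y_t-y_*\|^2.$$
The *iteration complexity* of a method is the least $T$ such that $\mathcal E_t\le\epsilon\mathcal E_0$ for all $t\ge T$, all admissible $f$ and all initial points.

## 4 Alternating Gradient Descent-Ascent (Alt-GDA)

In this section, we determine the complexity of Algorithm 1. We give two upper bounds and then a lower bound that matches the second.

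> **Algorithm 1: Alt-GDA**
>
> **Input:** $(x_0,y_0)$ and step sizes $\alpha,\beta>0$. For $t=0,1,\dots$:
> 1. Set $x_{t+1}=x_t-\alpha\nabla_xf(x_t,y_t)$.
> 2. Set $y_{t+1}=y_t+\beta\nabla_yf(x_{t+1},y_t)$.

### 4.1 Upper Bounds

We correct the squared distance to the saddle point by a multiple of $f$ whose sign depends on whose turn it is. In each turn, this energy can grow only through the Bregman divergence between the two ends of the move. Bounding that divergence by smoothness gives the exponent $3/2$.

To do better, we use a second energy, which measures the distance between the trajectory and its shift by one iteration. On a straight trajectory, its dissipation would pay for the divergence entirely. The remaining error therefore depends on second differences of the iterates, which are smaller than first differences.

**Theorem 1 (Explicit rate).** Under Assumptions 1 and 2, let $h=1/(8\max\{\ell,\kappa_{xy}\ell^{1/4}\})$, $\alpha=h/\mu_x$ and $\beta=h/\mu_y$. Then Algorithm 1 satisfies
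$$\mathcal E_t\le 3e^{-3ht/4}\,\mathcal E_0 .$$

**Remark 1.** For a single condition number, Theorem 1 gives $O(\kappa^{5/4}\log(1/\epsilon))$. This already refutes the conjecture of Lee et al. (2024).

Using all time shifts at once, we can replace $\ell^{1/4}$ by $\kappa_{\min}^{1/4}$.

**Theorem 2 (Sharp rate).** There is an absolute constant $c>0$ such that, under Assumptions 1 and 2, Algorithm 1 with $h=c/\Gamma$, $\alpha=h/\mu_x$ and $\beta=h/\mu_y$ satisfies
$$\mathcal E_t\le 4e^{-ht/13}\,\mathcal E_0 .$$

### 4.2 Lower Bound

Small steps are slow on a quadratic. For larger steps, we construct a convex–concave perturbation that cancels the strongly convex and strongly concave terms in every gradient the algorithm uses. The algorithm then behaves as on a bilinear game and cycles.

**Theorem 3 (Lower bound).** Fix $L_x\ge\mu_x>0$, $L_y\ge\mu_y>0$, $L_{xy}\ge0$ and $\alpha,\beta>0$. There are a $C^\infty$ function on $\mathbb R^2\times\mathbb R^2$ satisfying Assumptions 1 and 2 and an initial point with $\mathcal E_0>0$ for which Algorithm 1 satisfies either
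$$\inf_t\mathcal E_t>0,\qquad\text{or}\qquad \mathcal E_t=(1-s)^{2t}\mathcal E_0\ \text{ for all } t, \text{ with } 0<s<24/\Gamma .$$

**Remark 2.** For $\Gamma\ge48$ and $\epsilon\le1/2$, Theorems 2 and 3 show that the best constant step sizes have complexity $\Theta(\Gamma\log(1/\epsilon))$. As usual in worst-case analysis, the hard function may depend on the step sizes.

**Remark 3.** An $L$-Lipschitz gradient implies Assumption 2 with all three constants equal to $L$, and follows from it when all three equal $L/2$. Hence the complexity on the single-parameter class is $\Theta(\kappa^{5/4}\log(1/\epsilon))$ for $\kappa\ge32$. In particular, the local rate of Alt-GDA does not hold globally.

## 5 Tapered Alt-GDA

In this section, we remove the polynomial loss by subdividing each turn. Let $m=1+\lceil\frac12\log_2\ell\rceil$, and define weights that sum to one by
$$\omega_j=2^{-j-1}\quad(0\le j\le m-2),\qquad \omega_{m-1}=2^{-(m-1)}.$$

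> **Algorithm 2: Tapered Alt-GDA**
>
> **Input:** $(x,y)=(x_0,y_0)$ and $\alpha,\beta>0$. For $t=0,1,\dots$:
> 1. For $j=0,\dots,m-1$, update $x\leftarrow x-\omega_j\alpha\nabla_xf(x,y)$.
> 2. For $j=0,\dots,m-1$, update $y\leftarrow y+\omega_j\beta\nabla_yf(x,y)$.
> 3. Denote the current point by $(x_{t+1},y_{t+1})$.

Every step except the last is followed by one at least half as long. Curvature crossed during a step therefore enters the update with comparable weight. The last step is short enough for strong convexity to absorb its error.

**Theorem 4 (Tapered Alt-GDA).** There is an absolute constant $c>0$ such that, under Assumptions 1 and 2, Algorithm 2 with $h=c/(\kappa_x+\kappa_y+\kappa_{xy})$, $\alpha=h/\mu_x$ and $\beta=h/\mu_y$ satisfies
$$\mathcal E_t\le4e^{-ht/13}\,\mathcal E_0 .$$

**Remark 4.** Each iteration uses $2m$ partial gradients. For a single condition number, the total is $O(\kappa\log\kappa\log(1/\epsilon))$, against the first-order lower bound $\Omega(\kappa\log(1/\epsilon))$ (Ibrahim et al., 2020). We do not know whether deterministic positive schedules need the factor $\log\kappa$.

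## 6 Conclusion

We determined the global complexity of constant-step Alt-GDA on smooth strongly convex–strongly concave problems, up to absolute constants and in all three condition numbers. Its exponent $5/4$ lies strictly between the local exponent $1$ and the conjectured exponent $3/2$. Tapering the steps within each turn reduces the remaining loss to a logarithm. All results concern unconstrained problems with exact gradients.

## References

- H. Attouch and R. Wets. A convergence theory for saddle functions. *Trans. AMS*, 1983.
- J. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.
- Y. Cai and W. Zheng. Last-iterate convergence of anchored gradient descent. arXiv:2604.12235, 2026.
- G. Gidel et al. Negative momentum for improved game dynamics. *AISTATS*, 2019.
- I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
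- B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv preprint, 2023.
- A. Ibrahim, W. Azizian, G. Gidel, and I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.
- J. Katona, X. Wang, and A. Wibisono. A symplectic analysis of alternating mirror descent. arXiv preprint, 2024.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.
- V. Krivchenko, A. Gasnikov, and D. Kovalev. Convex-concave interpolation and application of PEP to the bilinear-coupled saddle point problem. 2024.
- J. Lee, H. Cho, and C. Yun. Fundamental benefit of alternating updates in minimax optimization. *ICML*, 2024.
- A. Madry et al. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- A. Mokhtari, A. Ozdaglar, and S. Pattathil. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach. *AISTATS*, 2020.
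- E. Ryu, K. Yuan, and W. Yin. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899, 2019.
- H. Shugart and J. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
- A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 1995.
- A. Wibisono, M. Tao, and G. Piliouras. Alternating mirror descent for constrained min-max games. *NeurIPS*, 2022.
- G. Zhang, Y. Wang, L. Lessard, and R. Grosse. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. *AISTATS*, 2022.

## A Additional Discussion on Related Work

**Modified energies.** On bilinear games, our first energy is the invariant of Bailey et al. (2020). Wibisono et al. (2022) and Katona et al. (2024) use modified energies for alternating mirror descent on bilinear games, with errors controlled by higher derivatives. Our analysis uses convexity in place of higher derivatives.

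**Cycles and interpolation.** Cycles on regular polygons were used by Goujaud et al. (2023) to rule out acceleration of the heavy-ball method. Building a hard function from finitely many gradients follows Taylor et al. (2017). Lemma 6 combines nonsmooth convex–concave interpolation inequalities (see Krivchenko et al., 2024) with the Moreau envelope of a saddle function (Attouch and Wets, 1983). We prove the version that we need.

**Filtering.** Lemma 4 uses the classical smooth frequency cutoff behind Bernstein's inequality.

## B Proofs of the Theorems

### B.1 Common Notation for the Upper Bounds

After a translation and the substitution $(x,y)\mapsto(\sqrt{\mu_x}\,x,\sqrt{\mu_y}\,y)$, we may assume that the saddle point is the origin, $f(0,0)=0$ and $\mu_x=\mu_y=1$. The smoothness constants become $\kappa_x,\kappa_y,\kappa_{xy}$, and both step sizes become $h$. Put
$$b=\kappa_{xy},\qquad\Lambda=\max\{\ell,b\},\qquad\lambda=h\Lambda,\qquad\theta=hb.$$
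In all three upper bounds we will have $h\le\lambda\le1/8$.

Let $\Phi(w,p)$ be the loss of the player who chooses $p$ against $w$. That is, $\Phi(y,x)=f(x,y)$ and $\Phi(x,y)=-f(x,y)$. Then $\Phi$ is concave in $w$ and convex in $p$, and
$$\Phi(w,p)=-\Phi(p,w),\qquad\Phi(w,0)\le-\tfrac12\|w\|^2,\qquad\|\nabla_p\Phi(w,p)\|\le\ell\|p\|+b\|w\|,\tag{1}$$
$$|\Phi(w,p)-\Phi(w,p')-\Phi(w',p)+\Phi(w',p')|\le b\|w-w'\|\|p-p'\|.\tag{2}$$
Taking $w'=p'=0$ and using smoothness gives $|\Phi(w,p)|\le\Lambda(\|w\|^2+\|p\|^2)$.

Interleave the iterates as $w_{2t}=x_t$ and $w_{2t+1}=y_t$, and set $\phi_k=\Phi(w_k,\cdot)$. Turn $k\ge1$ moves from $p_0=w_{k-1}$ to $p_m=w_{k+1}$ through $p_{j+1}=p_j-h\omega_j\nabla\phi_k(p_j)$. Algorithm 1 is the case $m=1$, $\omega_0=1$. Define
$$B_{k,j}(p)=\phi_k(p)-\phi_k(p_j)-\langle\nabla\phi_k(p_j),p-p_j\rangle,$$
$$B_k=\sum_{j<m}\omega_jB_{k,j},\qquad g_k=\sum_{j<m}\omega_j\nabla\phi_k(p_j).$$
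Then $u_k:=w_{k+1}-w_{k-1}=-hg_k$, and
$$B_k(p)=\phi_k(p)-\langle g_k,p\rangle+D_k\ge0,\qquad D_k:=B_k(0)-\phi_k(0)\ge B_k(0)+\tfrac12\|w_k\|^2.\tag{3}$$
We repeatedly use that a nonnegative function $B$ with $L$-Lipschitz gradient satisfies $\|\nabla B\|^2\le2LB$.

Finally, let
$$Z_k=\|w_k\|^2+\|w_{k-1}\|^2,\qquad V_k=Z_k-h\phi_k(w_{k-1}),\qquad e_k=B_k(w_{k+1})+B_k(w_{k-1}).$$
Note that $Z_{2t+1}=\mathcal E_t$. By (3),
$$Z_{k+1}-Z_k=-h\langle g_k,w_{k+1}+w_{k-1}\rangle=h\,[e_k-2D_k-\phi_k(w_{k+1})-\phi_k(w_{k-1})].$$
Since $\phi_k(w_{k+1})=-\phi_{k+1}(w_k)$, we obtain
$$V_{k+1}-V_k=h(e_k-2D_k),\qquad\tfrac78Z_k\le V_k\le\tfrac98Z_k.\tag{4}$$

### B.2 Proof of Theorem 1

Here $m=1$, so $B_k(w_{k-1})=0$, $e_k=B_k(w_{k+1})$ and $D_k\ge Z_k/2$. Also $\ell\theta^4\le8^{-4}$. For $k\ge2$, define
$$M_k=\phi_{k+1}(w_k)-\phi_{k+1}(w_{k-2})-\phi_{k-1}(w_k)+\phi_{k-1}(w_{k-2}),$$
$$S_k=\|u_k\|^2+\|u_{k-1}\|^2,\qquad U_k=S_k-hM_k.$$
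We have $S_{k+1}-S_k=-h\langle g_{k+1}-g_{k-1},w_{k+2}-w_{k-2}\rangle$. When this is expanded by (3), the function values contribute
$$h\,[-\phi_{k+1}(w_{k+2})+\phi_{k+1}(w_{k-2})+\phi_{k-1}(w_{k+2})-\phi_{k-1}(w_{k-2})],$$
which equals $h(M_{k+1}-M_k)$ by antisymmetry. Therefore
$$U_{k+1}-U_k=h\,[e_{k+1}-B_{k+1}(w_{k-2})-B_{k-1}(w_{k+2})].\tag{5}$$

Let $q=\nabla B_{k-1}(w_k)$. Then $\langle q,u_{k-1}\rangle\ge e_{k-1}$ and $\|q\|^2\le2\ell e_{k-1}$. Moreover,
$$\|u_{k+1}-u_{k-1}\|=h\|q+\nabla\phi_{k+1}(w_k)-\nabla\phi_{k-1}(w_k)\|\le h\|q\|+\theta\|u_k\|.$$
Convexity, Young's inequality and $\lambda\le1/8$ now give
$$\begin{aligned}B_{k-1}(w_{k+2})&\ge e_{k-1}+\langle q,u_{k+1}\rangle\\&\ge(2-2\lambda)e_{k-1}-\sqrt{2\ell e_{k-1}}\;\theta\|u_k\|\ \ge\ \tfrac32e_{k-1}-2\ell\theta^2\|u_k\|^2.\end{aligned}\tag{6}$$

Set $\Psi_k=V_k+2U_k-2he_k-3he_{k-1}$. When we combine (4), (5) and (6), all the $e$ terms cancel:
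$$\Psi_{k+1}-\Psi_k\le h\,[-2D_k+4\ell\theta^2\|u_k\|^2].$$
From $g_k=\nabla\phi_k(0)-\nabla B_k(0)$ we get $\|u_k\|^2\le2\theta^2\|w_k\|^2+4h^2\ell B_k(0)$. Hence
$$4\ell\theta^2\|u_k\|^2\le8\ell\theta^4\|w_k\|^2+16\lambda^4B_k(0)\le D_k,$$
and so $\Psi_{k+1}\le\Psi_k-hZ_k/2$.

It remains to compare $\Psi_k$ with $Z_k$. By (1),
$$\|u_k\|\le\lambda\sqrt{2Z_k},\qquad\|u_{k-1}\|\le\lambda\big(\sqrt{2Z_k}+\|u_{k-1}\|\big).$$
Thus $S_k\le(\frac1{32}+\frac2{49})Z_k\le Z_k/13$. Also, $h|M_k|\le\lambda S_k/2$ by (2), and $2he_k+3he_{k-1}\le3\lambda S_k/2$. It follows that $0\le\Psi_k-V_k\le\frac{17}8S_k$, and therefore $\frac78Z_k\le\Psi_k\le\frac43Z_k$.

Consequently $\Psi_{k+1}\le(1-3h/8)\Psi_k$. Since $Z_2\le(\sqrt{Z_1}+\|u_1\|)^2\le\frac32Z_1$, for $t\ge1$ we have
$$Z_{2t+1}\le\tfrac{16}7(1-3h/8)^{2t-1}Z_1\le3e^{-3ht/4}Z_1.\qquad\blacksquare$$

### B.3 Proof of Theorem 2

We first state four lemmas that hold for both algorithms. For $K\ge1$, let
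$$R=\max_{0\le k\le K+1}\|w_k\|,\qquad D=\sum_{k=1}^KD_k,\qquad N=D+R^2/h.$$

**Lemma 1.** Suppose that $\sum_{k=1}^Ke_k\le N/4$ for every $K$, every initial point and either choice of the first player. Then $\mathcal E_t\le4e^{-ht/13}\mathcal E_0$.

Fix $K$. We keep $R$ and $e_1,\dots,e_K$ as defined, but now set $w_k$, $g_k$ and $D_k$ to zero for every integer $k\notin[1,K]$. For all integers $k$, put
$$\phi_k=\Phi(w_k,\cdot),\qquad B_k=\phi_k-\langle g_k,\cdot\rangle+D_k,\qquad u_k=w_{k+1}-w_{k-1}.$$
Every $B_k$ is still convex and nonnegative. The truncation affects the update equation only at $k\in\{0,1,K,K+1\}$, so
$$u=-hg+d,\qquad\sum_k\|d_k\|\le4R,\qquad\|w\|^2\le2D.\tag{7}$$
Here and below, norms and inner products of sequences are those of $\ell_2(\mathbb Z)$. We also write $[g,v]=\sum_k(-1)^k\langle g_k,v_k\rangle$.

A *filter* is a summable real sequence $a$ on the even integers. It acts by $(a*v)_k=\sum_ia_iv_{k+i}$. In particular,
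$$(a*u)_k=\sum_{j\text{ odd}}(a_{j-1}-a_{j+1})w_{k+j},\qquad\text{and we set}\quad\mathrm{TV}(a)=\sum_{j\text{ odd}}|a_{j-1}-a_{j+1}|.\tag{8}$$

Let $J\ge2$ be an integer and suppose that $\lambda\le c\le1/(4J)$. We write $C$ for absolute constants and $C_J$ for constants that depend only on $J$.

**Lemma 2.** If $\|p\|\le R$, then $B_k(p)\le5\lambda N$. For odd $j$, the nonnegative quantity
$$G(j)=\sum_{k\text{ odd}}B_k(w_{k+j})+\sum_{k\text{ even}}B_k(w_{k-j})$$
satisfies $G(j)-G(-j)=[g,w_{\cdot+j}-w_{\cdot-j}]$ and $G(j)+G(-j)\le8N$. In particular, $\sum_kB_k(w_{k+j})\le8N$.

**Lemma 3.** We have $\|g\|\le b\|w\|+\sqrt{2\ell D}$. For every filter with $\sum_ia_i=0$,
$$\|a*g\|\le b\|a*w\|+\|a\|_1\sqrt{2\ell D}.$$

**Lemma 4.** There is a symmetric filter $a$ with $\|a\|_1\le C$ and $\mathrm{TV}(a)\le C/J$ such that
$$\|u-a*u\|\le C\sqrt{hN},\qquad\|g-a*g\|\le C_J\sqrt{\lambda N/h}.$$

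Call a quantity *negligible* if its absolute value is at most $(C/J+C_J\sqrt c)N$. It suffices to show that $\sum_{k=1}^Ke_k$ is negligible, because choosing $J$ large and then $c$ small gives the hypothesis of Lemma 1. By Lemma 2, we may add or drop the terms $e_k$ and $B_k(w_{k\pm1})$ at the boundary indices $k\in\{0,1,K,K+1\}$.

Now let $m=1$ and $h=c/\Gamma$. Since $\Gamma\ge\Lambda$, we have $\lambda\le c$, and also $\kappa_{\min}\theta^4\le c^4$. Put $v_k=u_{k+1}-u_{k-1}$. Lemma 3 and (7) give
$$\|u\|\le\theta\|w\|+C\sqrt{hN},\qquad\|v\|\le\theta\|u\|+C\sqrt{hN}.$$
Hence
$$\kappa_{\min}\|v\|^2\le C\kappa_{\min}(\theta^4+h)N\le CcN.\tag{9}$$

**Case 1: $\kappa_{\min}=\kappa_y$.** Take an even $k\in[2,K-1]$ and let $q=\nabla B_k(w_{k+1})$. Then $\langle q,u_k\rangle\ge e_k$ and $\|q\|^2\le2\kappa_ye_k$. Write
$$w_{k+1+2J}-w_{k+1}=Ju_k+r_k,\qquad r_k=\sum_{i=1}^J(u_{k+2i}-u_k),$$
so that $\|r\|\le J^2\|v\|$. By convexity and Young's inequality,
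$$B_k(w_{k+1+2J})\ge(J+1)e_k-\sqrt{2\kappa_ye_k}\,\|r_k\|\ge Je_k-\tfrac{\kappa_y}2\|r_k\|^2.$$
Summing over $k$ and applying Lemma 2 and (9) shows that the sum of $e_k$ over even $k$ is negligible.

Up to boundary terms, the odd sum minus the even sum is $G(1)-G(-1)=[g,u]$. With the filter of Lemma 4 and $a'=2a-a*a$, symmetry gives
$$[g,u]=[g-a*g,\ u-a*u]+[g,\ a'*u].$$
The first term is at most $C_J\sqrt\lambda\,N$ in absolute value. By (8) and Lemma 2, the second equals
$$\sum_{j>0\text{ odd}}(a'_{j-1}-a'_{j+1})\big(G(j)-G(-j)\big),$$
whose absolute value is at most $4N\,\mathrm{TV}(a')\le CN/J$. So the odd sum is negligible too. The case $\kappa_{\min}=\kappa_x$ is symmetric.

**Case 2: $\kappa_{\min}=b$.** Let $P$ be the probability filter with $P_{2n}\propto(1-1/J)^{|n|}$, and let a bar denote filtering by $P$. Since
$$w_{k+2n}-2w_k+w_{k-2n}=\sum_{|i|<n}(n-|i|)v_{k+2i},$$
we have $\|w-\bar w\|\le C_J\|v\|$. By (9), $b\|w-\bar w\|^2\le C_JcN$.

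Define $\Sigma(w,w')=\sum_k[\Phi(w_k,w'_{k+1})-\Phi(w_k,w'_{k-1})]$. This sum converges absolutely, and it is symmetric in $(w,w')$ by (1). By (2),
$$|\Sigma(w,w)-2\Sigma(w,\bar w)+\Sigma(\bar w,\bar w)|\le2b\|w-\bar w\|^2,\tag{10}$$
which is negligible. We evaluate the three terms on the left.

Neighboring weights of $P$ have ratio at least $1-1/J$. Hence there are probability weights $Q^\pm$ on the odd integers with
$$\bar w_{k\pm1}=(1-1/J)\,\bar w_{k\mp1}+\frac1J\sum_jQ^\pm_jw_{k+j}.$$
For nonnegative convex functions $A_k$, Jensen's inequality therefore gives
$$\Big|\sum_k[A_k(\bar w_{k+1})-A_k(\bar w_{k-1})]\Big|\le\frac1J\sup_{j\text{ odd}}\sum_kA_k(w_{k+j}).\tag{11}$$
Taking $A_k=B_k$ shows that $|\Sigma(w,\bar w)-\langle g,\bar u\rangle|\le8N/J$.

Next take $A_k=\Phi(\bar w_k,\cdot)-\langle\bar g_k,\cdot\rangle+\bar D_k$. It is nonnegative because $\Phi$ is concave in its first argument. For $l=k+j$, we have $\Phi(\bar w_k,w_l)=-\phi_l(\bar w_k)\le D_l-\langle g_l,\bar w_k\rangle$. By antisymmetry, this yields
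$$A_k(w_l)\le\sum_iP_i\,[B_l(w_{k+i})+B_{k+i}(w_l)].$$
Lemma 2 and (11) give $|\Sigma(\bar w,\bar w)-\langle\bar g,\bar u\rangle|\le16N/J$.

Finally, $\Sigma(w,w)=\langle g,u\rangle+\sum_ke_k$ up to boundary terms. Substituting the three estimates into (10) shows that
$$\sum_ke_k+\langle g-\bar g,\ u-\bar u\rangle$$
is negligible. By Lemma 3,
$$\|g-\bar g\|^2\le2b^2\|w-\bar w\|^2+16\ell D\le C_J\lambda N/h,$$
and then $\|u-\bar u\|\le C_J\sqrt{hN}$ by (7). The inner product is thus negligible, and so is $\sum_ke_k$. $\blacksquare$

### B.4 Proof of Theorem 3

The perturbation is supplied by the following lemma.

**Lemma 5.** Let $n\ge7$, let $O$ be the planar rotation by $2\pi/n$, and put $\xi_t=O^t(1,0)^\top$ and $\sigma=2\sin(\pi/n)$. For every $0<\zeta\le\sigma^4/256$, there is a $C^\infty$ convex–concave function $H$ with 1-Lipschitz gradient such that, for all $t$,
$$\nabla_xH(\xi_t,\xi_t)=-\zeta\xi_t,\qquad\nabla_yH(\xi_{t+1},\xi_t)=\zeta\xi_t.$$

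Let $s=\min\{\alpha\mu_x,\beta\mu_y\}$, $S=\max\{\alpha\mu_x,\beta\mu_y\}$ and $\tau=\sqrt{\alpha\beta}\,L_{xy}=\sqrt{sS}\,\kappa_{xy}$. Quadratics handle three cases.

1. If $s<24/\Gamma$, take $f=\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2$, and start with only the player attaining $s$ away from zero. Then $\mathcal E_t=(1-s)^{2t}\mathcal E_0$.
2. If $\alpha L_x\ge2$ or $\beta L_y\ge2$, take $f=\frac{L_x}2\|x\|^2-\frac{L_y}2\|y\|^2$. The norm of the corresponding variable never decreases.
3. If case 2 fails and $\tau\ge2$, take $f=\frac{\mu_x}2\|x\|^2+L_{xy}\langle x,y\rangle-\frac{\mu_y}2\|y\|^2$. In each coordinate, the iteration matrix has trace $2-s-S-\tau^2$ and determinant $(1-s)(1-S)$. Since $S<2$, its characteristic polynomial at $-1$ equals $(2-s)(2-S)-\tau^2<0$. So it has an eigenvalue below $-1$, and we start at a corresponding eigenvector.

In the remaining case, $s\Gamma\ge24$, $s\kappa_x<2$, $s\kappa_y<2$ and $\tau<2$. Hence $s\kappa_{xy}\kappa_{\min}^{1/4}\ge20$. Choose the least $n\ge2$ with $\sigma=2\sin(\pi/n)\le\tau/2$. Then $n\ge7$, and minimality gives $\sigma\ge\tau/4$. Put
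$$M=\tfrac12\min\{\alpha L_x,\beta L_y,\tau\}\ge s\kappa_{\min}/2,\qquad\zeta=S/M.$$
Lemma 5 applies, because
$$\frac{\sigma^4}{256}\ge\frac{s^3S\kappa_{xy}^4}{2^{16}}\ge\frac{20^4}{2^{16}}\cdot\frac S{s\kappa_{\min}}\ge\zeta.$$
Define $f(x,y)=\tilde f(x/\sqrt\alpha,\,y/\sqrt\beta)$, where
$$\tilde f(x,y)=\tfrac S2(\|x\|^2-\|y\|^2)+MH(x,y)+\langle x,(I-O)y\rangle.$$
The function $\tilde f$ is $S$-strongly convex–concave. Its smoothness constant in each variable is at most $S+M\le2M\le\min\{\alpha L_x,\beta L_y\}$, and its coupling constant is at most $M+\sigma\le\tau$. Thus $f$ satisfies Assumptions 1 and 2.

In the rescaled variables, Algorithm 1 on $f$ becomes Algorithm 1 on $\tilde f$ with unit steps. Since $M\zeta=S$,
$$\nabla_x\tilde f(\xi_t,\xi_t)=\xi_t-\xi_{t+1},\qquad\nabla_y\tilde f(\xi_{t+1},\xi_t)=\xi_{t+1}-\xi_t.$$
So $(\xi_t,\xi_t)$ is an orbit of period $n$. It does not contain the saddle point, which is a fixed point. Hence $\inf_t\mathcal E_t>0$. $\blacksquare$

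### B.5 Proof of Theorem 4

We use the notation of Appendix B.3. Again $\lambda\le c$, so it suffices to show that $\sum_{k=2}^{K-1}e_k$ is negligible. Fix such a $k$. For $j<m$, put
$$q_j=\nabla B_k(p_j)=\nabla\phi_k(p_j)-g_k,\qquad\delta_j=p_{j+1}-p_j=\omega_j(u_k-hq_j),$$
$$I_k=\sum_j\omega_j|\langle q_j,u_k\rangle|,\qquad\nu_k=\sum_j\omega_j\|q_j\|^2.$$
Since $\nu_k$ is the variance of the gradients used in turn $k$,
$$\nu_k\le\sum_j\omega_j\|\nabla\phi_k(p_j)-\nabla\phi_k(0)\|^2\le2\ell B_k(0)\le2\ell D_k.\tag{12}$$

The difference $B_k-B_{k,j}$ is affine with gradient $q_j$, and $B_{k,j}(p_j)=0$. Bounding $B_{k,j}(p_0)+B_{k,j}(p_m)$ by the total variation of $B_{k,j}$ along $p_0,\dots,p_m$ gives
$$e_k\le\sum_{i,j}\omega_j|\langle q_j,\delta_i\rangle|+\sum_i|B_k(p_{i+1})-B_k(p_i)|.$$
For $i\le m-2$, convexity bounds the last summand by $|\langle q_i,\delta_i\rangle|+|\langle q_{i+1},\delta_i\rangle|$. For $i=m-1$, smoothness bounds it by $|\langle q_i,\delta_i\rangle|+\frac\ell2\|\delta_i\|^2$. Since $\ell\omega_{m-1}^2\le1$, we have $\frac\ell2\|\delta_{m-1}\|^2\le\|u_k\|^2+\lambda h\nu_k$. Now use $\omega_i\le2\omega_{i+1}$ and
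$$|\langle q_j,\delta_i\rangle|\le\omega_i\Big(|\langle q_j,u_k\rangle|+\tfrac h2\|q_j\|^2+\tfrac h2\|q_i\|^2\Big)$$
to obtain
$$e_k\le4I_k+5h\nu_k+\|u_k\|^2.$$
By (12), $\sum_kh\nu_k\le2\lambda N$. By Lemma 3 and (7), $\sum_{k=2}^{K-1}\|u_k\|^2\le h^2\|g\|^2\le C\lambda^2N$.

To bound $I_k$, split $u=a*u+(u-a*u)$ with the filter of Lemma 4. The coefficients in (8) sum to zero, so
$$\langle q_j,(a*u)_k\rangle=\sum_{i\text{ odd}}(a_{i-1}-a_{i+1})\,(B_k-B_{k,j})(w_{k+i}).$$
Since $\sum_j\omega_j|B_k-B_{k,j}|\le2B_k$,
$$I_k\le2\sum_{i\text{ odd}}|a_{i-1}-a_{i+1}|\,B_k(w_{k+i})+\sqrt{\nu_k}\,\|(u-a*u)_k\|.$$
Lemmas 2 and 4, together with (12), give
$$\sum_kI_k\le16N\,\mathrm{TV}(a)+C\sqrt{\ell D}\sqrt{hN}\le C(1/J+\sqrt\lambda)N.$$
All three contributions are negligible, and Lemma 1 completes the proof. $\blacksquare$

## C Proofs of Supporting Lemmas

### C.1 Proof of Lemma 1

This proof concerns the untruncated iterates. Summing (4) gives
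$$\tfrac78Z_{K+1}+\tfrac74hD\le\tfrac98Z_1+\tfrac14\max_{k\le K+1}Z_k.$$
By induction, $Z_k\le2Z_1$ for all $k$, and then $hD\le Z_1$. Restarting at turn $k$ gives $Z_K\le2Z_k$ for $k\le K$. Therefore
$$(K-1)Z_K\le2\sum_{k=2}^KZ_k\le8D\le8Z_1/h.$$
So $Z_k$ at least halves every $\lceil16/h\rceil\le17/h$ turns. This yields $Z_{2t+1}\le4\cdot2^{-2ht/17}Z_1\le4e^{-ht/13}Z_1$. $\blacksquare$

### C.2 Proof of Lemma 2

For $k\in[1,K]$, (1) gives $\|p_{j+1}\|+R\le(1+\omega_j\lambda)(\|p_j\|+R)$. Hence $\|p_j\|\le2R$, and $B_k(p)\le\frac\ell2(3R)^2\le5\lambda N$. For other $k$, $B_k(p)=\Phi(0,p)\le\frac\ell2R^2$.

The values of $\Phi$ in $G(j)$ cancel by antisymmetry, leaving
$$G(j)=D-\sum_{k\text{ odd}}\langle g_k,w_{k+j}\rangle-\sum_{k\text{ even}}\langle g_k,w_{k-j}\rangle.$$
This gives the formula for $G(j)-G(-j)$. Shifting indices shows that $\sum_k\langle u_k,w_{k+j}+w_{k-j}\rangle=0$. Thus, by (7),
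$$G(j)+G(-j)=2D-\frac1h\sum_k\langle d_k,w_{k+j}+w_{k-j}\rangle\le2D+\frac{8R^2}h\le8N.\qquad\blacksquare$$

### C.3 Proof of Lemma 3

The map $F(z)=\nabla_p\Phi(z,0)$ is $b$-Lipschitz and vanishes at zero. Let $P$ be any probability filter, and write a bar for filtering by $P$. We use, in order, $B_k\ge0$, concavity, and smoothness together with $\Phi(\cdot,0)\le0$:
$$\langle\bar g_k,p\rangle-\bar D_k\le\sum_iP_i\Phi(w_{k+i},p)\le\Phi(\bar w_k,p)\le\langle F(\bar w_k),p\rangle+\tfrac\ell2\|p\|^2.$$
Optimizing over $p$ and summing over $k$ gives
$$\sum_k\|\bar g_k-F(\bar w_k)\|^2\le2\ell D.$$
The identity filter yields the first claim. For the second, write $a=\frac12\|a\|_1(P-Q)$ with probability filters $P$ and $Q$, and apply the triangle inequality. $\blacksquare$

### C.4 Proof of Lemma 4

Fix a real even Schwartz function $\psi$ whose Fourier transform $\hat\psi$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Set $a_{2n}=\psi(n/J)/J$. Then
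$$\|a\|_1\le\|\psi\|_{L^1}+\|\psi'\|_{L^1},\qquad\mathrm{TV}(a)\le\|\psi'\|_{L^1}/J.$$
By Poisson summation, $\sum_na_{2n}e^{-in\eta}=\hat\psi(J\eta)$ for $|\eta|\le\pi$. In particular, $\sum_ia_i=1$.

Write $w^\sharp=w-a*w$, and define $u^\sharp$ and $g^\sharp$ likewise. The even and odd subsequences of $w^\sharp$ have no frequencies in $[-1/J,1/J]$, and $u^\sharp$ consists of their first differences. By Parseval's identity,
$$\|u^\sharp\|\ge2\sin\!\big(\tfrac1{2J}\big)\|w^\sharp\|\ge\tfrac1{2J}\|w^\sharp\|.$$
Lemma 3 and (7) now give
$$\|g^\sharp\|\le2Jb\|u^\sharp\|+C\sqrt{\ell D},\qquad\|u^\sharp\|\le h\|g^\sharp\|+CR.$$
Since $2J\theta\le1/2$, we obtain $\|u^\sharp\|\le C(h\sqrt{\ell D}+R)\le C\sqrt{hN}$. Substituting back gives $\|g^\sharp\|\le C(J\theta+\sqrt\lambda)\sqrt{N/h}\le C_J\sqrt{\lambda N/h}$. $\blacksquare$

### C.5 Proof of Lemma 5

We use an interpolation lemma, proved in Appendix C.6.

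**Lemma 6.** Consider finitely many points $(x^i,y^i)$, vectors $(g^i,r^i)$ and numbers $c_i$. Put $\hat x^i=x^i-g^i$ and $\hat y^i=y^i-r^i$, and suppose that
$$T_{ij}:=\langle g^j,\hat x^i-\hat x^j\rangle+\langle r^i,\hat y^j-\hat y^i\rangle<c_i-c_j\qquad\text{for all } i\ne j.$$
Then some $C^\infty$ convex–concave $H$ with 1-Lipschitz gradient satisfies $\nabla H(x^i,y^i)=(g^i,-r^i)$ for all $i$.

Let $\rho=\sigma^2/8$. Then $\rho\le1/8$ and $\zeta\le\rho^2/4$, and distinct vertices of the polygon have inner product at most $1-4\rho$. For $0\le t<n$, use the following data.

| Type | Point | $(g,r)$ | $c$ |
|---|---|---|---|
| X | $(\xi_t,\xi_t)$ | $(-\zeta\xi_t,\ \rho\xi_t)$ | $0$ |
| Y | $(\xi_{t+1},\xi_t)$ | $(\rho\xi_{t+1},\ -\zeta\xi_t)$ | $4\zeta$ |

For $i\ne j$, write $\gamma=\langle x^i,x^j\rangle$ and $\gamma'=\langle y^i,y^j\rangle$. The two points differ, so $-2\le\gamma+\gamma'\le2-4\rho$.

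- If $i$ and $j$ have the same type, then $\gamma=\gamma'<1$ and
$$T_{ij}=(1-\gamma)\,[\zeta(1+\zeta)-\rho(1-\rho)]<0.$$
- If $i$ has type Y and $j$ has type X, then
$$T_{ij}=\zeta\,[2+2\zeta-(1-\rho)(\gamma+\gamma')]\le\zeta(4+2\zeta-2\rho)<4\zeta.$$
- If $i$ has type X and $j$ has type Y, then
$$T_{ij}=\rho\,[(1+\zeta)(\gamma+\gamma')-2+2\rho]\le\rho(2\zeta-2\rho)<-\rho^2\le-4\zeta.$$

Lemma 6 therefore applies and gives the stated gradients. $\blacksquare$

### C.6 Proof of Lemma 6

Set $A_{ii}=c_i$. For $i\ne j$, the hypothesis lets us choose $A_{ij}$ with
$$c_j+\langle g^j,\hat x^i-\hat x^j\rangle<A_{ij}<c_i-\langle r^i,\hat y^j-\hat y^i\rangle.\tag{13}$$
Let $X$ and $Y$ have columns $\hat x^i$ and $\hat y^i$. With $p$ and $q$ ranging over probability vectors, define
$$H_0(x,y)=\min_p\max_q\Big\{p^\top Aq+\tfrac12\|x-Xp\|^2-\tfrac12\|y-Yq\|^2\Big\}.$$
The expression in braces is jointly convex in $(x,p)$ and jointly concave in $(y,q)$, so $H_0$ is convex–concave. The inner problem has a saddle point $(p,q)$ by the minimax theorem. Put $g=x-Xp$ and $r=y-Yq$.

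Keeping $p$ fixed gives
$$H_0(x',y)\le H_0(x,y)+\langle g,x'-x\rangle+\tfrac12\|x'-x\|^2.$$
Together with convexity, this shows that $\nabla_xH_0=g$. Symmetrically, $\nabla_yH_0=-r$.

A pair $(p,q)$ is a saddle point exactly when $p$ is supported on the smallest entries of $Aq-X^\top g$ and $q$ on the largest entries of $A^\top p+Y^\top r$. Apply these conditions at two points, and write $\Delta$ for differences between them. We get
$$\langle\Delta g,X\Delta p\rangle\ge\Delta p^\top A\Delta q,\qquad\langle\Delta r,Y\Delta q\rangle\ge-\Delta p^\top A\Delta q.$$
Adding gives $\|\Delta g\|^2+\|\Delta r\|^2\le\langle\Delta g,\Delta x\rangle+\langle\Delta r,\Delta y\rangle$. Hence $\nabla H_0$ is 1-Lipschitz.

At $(x^k,y^k)$, let both $p$ and $q$ be the $k$-th unit vector, so that $(g,r)=(g^k,r^k)$. By (13), the saddle conditions hold strictly, and so they persist in a neighborhood. There $\nabla H_0(x,y)=(x-\hat x^k,\ \hat y^k-y)$ is affine.

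Finally, let $H$ be the convolution of $H_0$ with an even $C^\infty$ probability density of sufficiently small support. This preserves convexity–concavity, the Lipschitz bound and the gradients at all the data points. $\blacksquare$
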